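# Last-Iterate Rates for Projection and Proximal Methods with Changing Orders and Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential projection, proximal, and gradient methods for finitely many convex functions with a common minimizer in a real Hilbert space. The order and the step sizes may change arbitrarily from sweep to sweep. Suppose that every sweep has $\tau$ steps and uses every function, and that the parameters stay in compact subintervals of their admissible ranges. We prove that the residuals after $N$ sweeps are $O(N^{-c/\tau})$, where $c>0$ depends only on these intervals. No error bound is assumed. For projections onto $m$ convex sets in changing order, starting within distance one of the intersection, the worst-case distance to the farthest set lies between $\frac14N^{-128/m}$ and $\sqrt2\,N^{-1/(11m)}$. The number of sweeps needed to guarantee a fixed small accuracy at the last iterate is therefore exponential in $m$. For resolvents of two monotone matrices with varying step sizes, no uniform rate exists. As an application, we prove last-iterate convergence in value for bounded runs of a hybrid steepest-descent method with slowly vanishing weights.

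## 1. Introduction

We work in a real Hilbert space $H$. For a nonempty closed convex set $C$, the symbols $P_C$ and $d(\cdot,C)$ stand for the metric projection and the distance function. The proximal mapping of a proper lower semicontinuous convex function $f$ is
$$\operatorname{prox}_{\lambda f}x=\operatorname*{argmin}_{w\in H}\Big\{\lambda f(w)+\tfrac12\|x-w\|^2\Big\},\qquad \lambda>0.$$
Given $m$ such functions, consider the problem
$$\text{find } x\in\Omega:=\bigcap_{k=1}^m\operatorname{argmin}f_k, \tag{1}$$
where $\Omega\ne\emptyset$. For indicator functions of sets $C_1,\dots,C_m$, this is the convex feasibility problem. Sequential methods for (1) treat one function at a time. A group of steps that uses every function is called a sweep.

In 1967, Browder [1] proved weak convergence of successive projections in any almost cyclic order. Bauschke and Borwein [2] and Borwein, Li, and Tam [3] obtained rates for such orders under linear and Hölder regularity of the sets. Without regularity, $d(x_N,\Omega)$ has no uniform rate, and one estimates the individual distances $d(x_N,C_k)$ instead. Here $x_N$ is the iterate after $N$ sweeps.

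Such estimates are known when the same sweep is repeated. For subspaces, the sweep is a Ritt operator (see [4]), which gives the rate $N^{-1/2}$. Evron et al. [5] obtained a bound of order $m^{3/4}N^{-1/4}$ for the polyhedra arising in continual classification. Independent random choices are treated in [6, 7]. Last-iterate bounds for incremental and shuffled gradient methods were proved in [8, 9], with step sizes that shrink as $m$ grows. They do not cover projections.

In 2014, Ceng, Liao, Pang, and Wen [10] proposed a hybrid steepest-descent method for triple hierarchical optimization. Each iteration contains a sweep of resolvent and gradient-projection steps whose parameters depend on the iteration. Their convergence theorem requires these parameters to vary slowly. It also *assumes* a rate of decay for the residuals of the generated sequence, and uses that rate to show that weak cluster points solve the middle-level problem. This leads to the following question.

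**Problem I.** Suppose that the order and the parameters are chosen freely in every sweep. Do the residuals of the last iterate tend to zero at a rate independent of the space and of the functions? If so, how fast?

When one nonexpansive mapping is iterated, the step lengths decrease. This monotonicity is lost when the sweep changes, and the usual summability argument then controls only the best iterate. To our knowledge, no uniform last-iterate rate was known for almost cyclic projections, even onto subspaces.

Theorem 6 answers Problem I with a polynomial rate whose exponent has order $1/\tau$ for sweeps of $\tau$ steps and fixed parameter ranges. Theorem 7 shows that this order is optimal. The example uses only two permutations and at most $\log_2N$ switches between them. Theorem 8 shows that the exponent must also depend on the range of the step sizes, and that no uniform rate holds for general monotone inclusions. In particular, Theorem 6 cannot be deduced from averagedness of the steps alone. Theorem 9 gives middle-level optimality for bounded runs of a hybrid steepest-descent method, with no hypothesis on the residuals.

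The upper bound uses the moving reference points of Zamani and Glineur [11], which also appear in [6, 8, 9]. We combine them with a comparison between two unrelated sweeps and with Hardy's inequality. The lower bound borrows from [12] the idea of moving a vector along an orthonormal sequence by many small projections. The fact that products of complex projections produce phases underlies the numerical range results of [13].

## 2. Preliminaries

From now on, $f_1,\dots,f_m$ are as in (1), normalized so that $\min f_k=0$. Fix an integer $\tau\ge m$ and numbers $0<a\le b$ and $0<\varepsilon\le1$. Put
$$K=\frac{(2-\varepsilon)b}{\varepsilon a}\,\tau\ge1,\qquad \gamma=\frac1{11K}. \tag{2}$$

**Definition 1.** A *sweep* starting at $x$ consists of points $z_0=x$ and
$$w_j=\operatorname{prox}_{\lambda_jf_{k(j)}}z_{j-1},\qquad z_j=z_{j-1}+\beta_j(w_j-z_{j-1}),\qquad j=1,\dots,\tau,$$
where $\lambda_j\in[a,b]$, $\beta_j\in[\varepsilon,2-\varepsilon]$, and each of $1,\dots,m$ occurs among $k(1),\dots,k(\tau)$. Its *endpoint* is $z_\tau$, and its *energy* is
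$$E=\sum_{j=1}^{\tau}\Big(\beta_j(2-\beta_j)\|z_{j-1}-w_j\|^2+2\beta_j\lambda_jf_{k(j)}(w_j)\Big). \tag{3}$$

The first lemma shows that gradient steps are of this form.

**Lemma 2** (see [14, Theorem 18.15]). *Let $\varphi:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. There is a proper lower semicontinuous convex function $f$ such that*
$$\varphi(x)/L=\min_w\{f(w)+\tfrac12\|x-w\|^2\},\qquad \nabla\varphi=L(I-\operatorname{prox}_f).$$
*In particular, $f$ and $\varphi$ have the same minimizers.*

**Lemma 3** (Hardy's inequality [15, Theorem 326]). *For $s_1,\dots,s_N\ge0$,*
$$\sum_{t=1}^N\Big(\frac{s_1+\dots+s_t}{t}\Big)^2\le4\sum_{t=1}^Ns_t^2 .$$

We next compare two sweeps whose orders and parameters may be different.

**Lemma 4.** *Consider a sweep starting at $x$ with energy $E$, and another starting at $y$ with energy $E'$. The points of the first sweep satisfy*

(i) *$\|z_j-x\|\le\sqrt{KE}$ and $\|w_j-x\|\le\sqrt{KE}$ for all $j$;*

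(ii) *$\|z_\tau-p\|^2\le\|x-p\|^2-E$ for all $p\in\Omega$;*

(iii) *$\|z_\tau-y\|^2\le\|x-y\|^2-E+KE'+2K\sqrt{EE'}$.*

*Proof.* Put $r_j=\|z_{j-1}-w_j\|$. For $\beta\in[\varepsilon,2-\varepsilon]$ we have
$$\frac{\max\{1,\beta^2\}}{\beta(2-\beta)}\le\frac{2-\varepsilon}{\varepsilon}.$$
The Cauchy–Schwarz inequality therefore gives
$$\sum_{j}\max\{1,\beta_j\}\,r_j\le\sqrt{KE}, \tag{4}$$
and (i) follows.

Since $z_{j-1}-w_j\in\lambda_j\partial f_{k(j)}(w_j)$, for all $v,v'\in H$ we have
$$\begin{aligned}
\|z_j-v\|^2-\|z_{j-1}-v\|^2&=2\beta_j\langle z_{j-1}-w_j,\,v-w_j\rangle-\beta_j(2-\beta_j)r_j^2\\
&\le2\beta_jr_j\|v-v'\|+2\beta_j\lambda_j\big(f_{k(j)}(v')-f_{k(j)}(w_j)\big)-\beta_j(2-\beta_j)r_j^2 .
\end{aligned}\tag{5}$$
Summing over $j$ with $v=v'=p$ proves (ii).

For each $k$, let $y_k$ be a proximal point computed for $f_k$ in the second sweep. By (i) and (3),
$$\|y-y_k\|\le\sqrt{KE'},\qquad f_k(y_k)\le \frac{E'}{2\varepsilon a}.$$
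Sum (5) with $v=y$ and $v'=y_{k(j)}$. By (4), the terms containing $\|v-v'\|$ contribute at most $2K\sqrt{EE'}$. The terms containing $f_{k(j)}(v')$ contribute at most $\tau(2-\varepsilon)bE'/(\varepsilon a)=KE'$. The remaining terms add up to $-E$. This proves (iii). ∎

The next lemma turns these inequalities into a bound at the end of a trajectory.

**Lemma 5.** *Let $p,x_0,\dots,x_N\in H$ and $e_0,\dots,e_{N-1},\eta\ge0$. Suppose that, for $0\le i\le n<N$,*
$$\begin{aligned}
\|x_{n+1}-p\|^2&\le\|x_n-p\|^2-e_n^2+\eta,\\
\|x_{n+1}-x_i\|^2&\le\|x_n-x_i\|^2-e_n^2+Ke_i^2+2Ke_ie_n+\eta .
\end{aligned}\tag{6}$$
*For an integer $1\le h\le N$, put $\Delta=(h/N)^{\gamma}\big(\|x_0-p\|^2+2N\eta\big)^{1/2}$. Then*
$$\sum_{n=N-h}^{N-1}e_n^2\le2\Delta^2,$$
*and $x_{N-h},\dots,x_N$ lie in a closed ball of radius $\sqrt2\,\Delta$.*

*Proof.* For $0\le n<N$, put $c_n=\max\{N-n,h\}^{-\gamma}$. For $1\le i<N$, put $\delta_i=c_i-c_{i-1}\ge0$.

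*Step 1. A telescoping inequality.* Define
$$q_n=\frac1{c_n}\Big(c_0p+\sum_{i=1}^n\delta_ix_i\Big),\qquad V_n=c_n^2\|x_n-q_n\|^2\qquad(0\le n<N),$$
and $V_N=c_{N-1}^2\|x_N-q_{N-1}\|^2$. For $n<N-1$ we have $c_{n+1}(x_{n+1}-q_{n+1})=c_n(x_{n+1}-q_n)$. Hence $V_{n+1}=c_n^2\|x_{n+1}-q_n\|^2$ for every $n<N$.

The point $q_n$ is a convex combination of $p,x_1,\dots,x_n$, and the function $v\mapsto\|x_{n+1}-v\|^2-\|x_n-v\|^2$ is affine. Averaging the inequalities (6) thus gives
$$V_{n+1}\le V_n-c_n^2e_n^2+D_n+c_n^2\eta,\qquad D_n:=Kc_n\sum_{i=1}^n\delta_i(e_i^2+2e_ie_n). \tag{7}$$

*Step 2. We show that $\sum_nD_n\le S/2$, where $S=\sum_nc_n^2e_n^2$.*

If $i>N-h$, then $\delta_i=0$. If $i\le N-h$, then $c_i=(N-i)^{-\gamma}$, and convexity of $t^{-\gamma}$ and an integral comparison give
$$\delta_i\le\frac{\gamma c_i}{N-i},\qquad \sum_{n=i}^{N-1}c_n\le\frac{(N-i)c_i}{1-\gamma}.$$
Changing the order of summation, we obtain
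$$\sum_nD_n\le\frac{K\gamma}{1-\gamma}S+2K\gamma\sum_{i=1}^{N-1}c_ie_i\cdot\frac1{N-i}\sum_{n=i}^{N-1}c_ne_n .$$
By the Cauchy–Schwarz inequality and Lemma 3 with $s_t=c_{N-t}e_{N-t}$, the sum over $i$ is at most $2S$. Therefore $\sum_nD_n\le(\frac1{10}+\frac4{11})S\le S/2$.

*Step 3. Conclusion.* We have $\sum_nc_n^2\le N^{1-2\gamma}/(1-2\gamma)\le2Nc_0^2$, so
$$V_0+\eta\sum_nc_n^2\le U:=h^{-2\gamma}\Delta^2 .$$
Summing (7) over all $n$ gives $S\le U+S/2$, that is, $S\le2U$. Partial sums of (7) then give $V_n\le U+S/2\le2U$ for $0\le n\le N$. For $N-h\le n<N$ we have $c_n=h^{-\gamma}$ and $q_n=q_{N-h}$. Both assertions follow, with $q_{N-h}$ as the center of the ball. ∎

## 3. Main Results

We begin with the rate. The order and the parameters may be chosen in any way, even by an adversary who sees the iterates.

**Theorem 6.** *Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions on $H$ with minimum value zero and with $\Omega\neq\emptyset$. Let $x_0\in H$, and let $x_{n+1}$ be the endpoint of an arbitrary sweep starting at $x_n$, in the sense of Definition 1. Denote its energy by $E_n$, put $R=d(x_0,\Omega)$, and let $\gamma$ be given by (2). Then:*

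(a) *$\|x_N-x_{N-h}\|\le2\sqrt2\,(h/N)^\gamma R$ for $1\le h\le N$;*

(b) *$\sum_{n=N-h}^{N-1}E_n\le2(h/N)^{2\gamma}R^2$ for $1\le h\le N$;*

(c) *for every $N\ge0$, every $k$, and every $\lambda\in[a,b]$, the point $w=\operatorname{prox}_{\lambda f_k}x_N$ satisfies*
$$\|x_N-w\|^2+2\lambda f_k(w)\le\frac{2R^2}{(N+1)^{2\gamma}}. \tag{8}$$

*Proof.* By Lemma 4, the inequalities (6) hold with $p=P_\Omega x_0$, $e_n=\sqrt{E_n}$, and $\eta=0$. Lemma 5 gives (a) and (b).

The point $x_N$ does not depend on the sweep that follows it. We may therefore let that sweep begin with the unrelaxed step $\operatorname{prox}_{\lambda f_k}$. Its energy is then at least the left side of (8). Assertion (b), with $N+1$ in place of $N$ and $h=1$, gives (c). ∎

For projections in which every sweep is a permutation of the $m$ sets, we have $\gamma=1/(11m)$. The following theorem shows that the factor $1/m$ is necessary.

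**Theorem 7.** *Let $m\ge2$.*

(a) *For every $N\ge1$ there are linear subspaces $C_1,\dots,C_m$ of a Euclidean space of dimension at most $2\log_2N+4$, a point $x_0$ with $\|x_0\|\le1$, and $N$ sweeps, each projecting exactly once onto every $C_k$, such that*
$$\max_kd(x_N,C_k)\ge\tfrac14N^{-128/m}. \tag{9}$$
*At most two orders are used, and the order changes at most $\log_2N$ times.*

(b) *If $m>256$, there are $m$ closed subspaces of $\ell^2$, one starting point, and one infinite sequence of such sweeps for which*
$$\limsup_{n\to\infty}\,n^{\delta}\max_kd(x_n,C_k)=\infty\qquad\text{for every }\delta>128/m .$$

*Proof.* Suppose first that $m<128$. Take two lines $C_1,C_2$ through the origin of the plane, at an angle $\phi$ with $\sin^2\phi=1/(2N)$. Let the remaining sets equal $C_2$, start at a unit vector of $C_2$, and use the natural order. Then
$$d(x_N,C_1)=\Big(1-\frac1{2N}\Big)^N(2N)^{-1/2}\ge\tfrac14N^{-1/2},$$
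which implies (9).

Now let $m\ge128$. Put $M=\lfloor m/4\rfloor\ge32$ and $\theta=2\pi/M$. Choose $J$ with $2^{J-1}\le N<2^J$, and put $n_\nu=2^{J-1-\nu}$ for $0\le\nu<J$.

*Step 1. A loop of projections produces a rotation with little loss.*

For $t\in[0,1]$ and $l=0,\dots,M$, consider the unit vectors
$$\xi_l(t)=\Big(1-t+te^{-\mathrm il\theta},\ \sqrt{t(1-t)}\,\big(e^{-\mathrm il\theta}-1\big)\Big)\in\mathbb C^2 .$$
They satisfy $\xi_0=\xi_M=(1,0)$, and their Hermitian products are
$$\langle\xi_l,\xi_{l'}\rangle=1-t+te^{\mathrm i(l'-l)\theta}. \tag{10}$$
Put $\mu=1-t+te^{\mathrm i\theta}$. Projecting onto the lines $\mathbb C\xi_l$ in the *forward* order $1,2,\dots,M$ multiplies $\xi_0$ by $\mu^M$. The *backward* order $M-1,\dots,1,M$ multiplies it by $\bar\mu^M$.

Choose $t=t_\nu$ so that $\mu$ has argument $\psi=\theta/(8n_\nu)$. Since $\mu$ lies on the chord from $1$ to $e^{\mathrm i\theta}$,
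$$\frac{t_\nu}{1-t_\nu}=\frac{\sin\psi}{\sin(\theta-\psi)},\qquad |\mu|=\frac1{\cos\psi+\tan(\theta/2)\sin\psi}\ge e^{-\psi\tan(\pi/M)}. \tag{11}$$
Thus $\mu^M=\kappa_\nu e^{\mathrm i\pi/(4n_\nu)}$ with $0<\kappa_\nu\le1$. Because $M\ge32$,
$$1-\kappa_\nu^2\le\frac{\pi}{2n_\nu}\tan\frac\pi M\le\frac5{Mn_\nu}. \tag{12}$$

*Step 2. The subspaces and the two orders.*

Let $X=\mathbb R^{J+1}$ have the orthonormal basis $v_0,\dots,v_J$. Identify the plane $\Pi_\nu=\operatorname{span}\{v_\nu,v_{\nu+1}\}$ with $\mathbb C$ through $v_\nu\mapsto1$ and $v_{\nu+1}\mapsto\mathrm i$. Let $H=X\oplus X$, and identify $X$ with $X\oplus0$.

For $s\in\{0,1\}$, the planes $\Pi_\nu$ with $\nu\equiv s\pmod2$ are mutually orthogonal. Let $X_s$ be the orthogonal complement of their sum in $X$. Regard $\mathbb C\xi_l(t_\nu)$ as a real subspace of $\Pi_\nu\oplus\Pi_\nu$, and define
$$L^s_l=(X_s\oplus0)\oplus\bigoplus_{\nu\equiv s}\mathbb C\xi_l(t_\nu),\qquad l=1,\dots,M .$$
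The list $C_1,\dots,C_m$ consists of two copies of each $L_l^s$ and $m-4M$ copies of $X$.

The order $\sigma_s$ runs through the loop of parity $s$ twice forward. It then runs through the other loop once forward and once backward, and ends with the copies of $X$. By Step 1, this sweep maps $X$ into itself. Its restriction $A_s$ to $X$ first multiplies each $\Pi_\nu$ with $\nu\equiv s$ by $\kappa_\nu^2e^{\mathrm i\pi/(2n_\nu)}$. It then multiplies each $\Pi_\nu$ with $\nu\not\equiv s$ by the real number $\kappa_\nu^2$, an operation that is diagonal in the basis $v_0,\dots,v_J$.

Let $\nu\equiv s$. Then $A_s$ leaves both $\Pi_\nu$ and $\operatorname{span}\{v_0,\dots,v_{\nu-1}\}$ invariant. On $\Pi_\nu$, it is the rotation by $\pi/(2n_\nu)$ followed by
$$\operatorname{diag}\big(\kappa_\nu^2\kappa_{\nu-1}^2,\ \kappa_\nu^2\kappa_{\nu+1}^2\big),\qquad \kappa_{-1}=\kappa_J:=1 .$$
By (12), it differs from that rotation by at most $15/(Mn_\nu)$ in norm. Both mappings are nonexpansive, so
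$$\|A_s^{n_\nu}v_\nu-v_{\nu+1}\|\le15/M. \tag{13}$$

*Step 3. Proof of (a).*

Start at $v_0$. For $\nu=0,\dots,J-1$ in turn, perform $n_\nu$ sweeps in the order $\sigma_{\nu\bmod2}$. By induction, using the invariance above and (13), the iterate after phase $\nu$ lies in $\operatorname{span}\{v_0,\dots,v_{\nu+1}\}$ and has $v_{\nu+1}$-coordinate at least $(1-15/M)^{\nu+1}$. Since $1-u\ge4^{-u}$ on $[0,\frac12]$, the final point $x$ satisfies
$$\langle x,v_J\rangle\ge(2N)^{-30/M}\ge\tfrac12N^{-128/m}.$$

For $t=t_{J-1}$ we have $\psi=\theta/8$, and (11) gives $\frac18\le t\le\frac12$. Take $l=\lfloor M/2\rfloor$. By (10),
$$d(\xi_0,\mathbb C\xi_l)=2\sqrt{t(1-t)}\,\sin(l\pi/M)\ge\tfrac12 .$$
Hence $d(x,L_l^s)\ge\frac12\langle x,v_J\rangle$ for $s\equiv J-1$. The run has $2^J-1\ge N$ sweeps, and all its points have norm at most one. Keeping its last $N$ sweeps proves (a).

*Step 4. Proof of (b).*

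Take the Hilbert direct sum of the preceding examples with $N=N_r=2^{J_r}-1$, $r\ge1$. The orders $\sigma_0,\sigma_1$ do not depend on $r$. Put $S_0=0$ and $S_r=N_1+\dots+N_r$, and use the $r$th schedule between times $S_{r-1}$ and $S_r$.

In the $r$th summand, (11) gives $t_0\le1/(4n_0)$. So $v_0$ is within $2^{-(J_r-1)/2}$ of every subspace, and the first $S_{r-1}$ sweeps move it by at most $mS_{r-1}2^{-(J_r-1)/2}$. Since $128/m<\frac12$, we can choose $J_r>r^2$ inductively so that this is at most $\frac18N_r^{-128/m}$.

Start at the point whose $r$th component is $2^{-r}v_0$. Step 3 and nonexpansivity give
$$\max_kd(x_{S_r},C_k)\ge2^{-r-3}S_r^{-128/m}.$$
As $S_r\ge2^{r^2}$, assertion (b) follows. ∎

We now fix the order and vary only the step sizes, as in the sweeps of [10].

**Theorem 8.** *Let $0<a<b$.*

(a) *Suppose that $\Lambda=\lfloor b/a\rfloor\ge2$. For arbitrarily large $N$ there are convex quadratic forms $f_0,f_1$ on a Euclidean space, a unit vector $x_0$, and $\lambda_n,\lambda_n'\in\{a,b\}$ such that the iteration $x_{n+1}=\operatorname{prox}_{\lambda_n'f_1}\operatorname{prox}_{\lambda_nf_0}x_n$ satisfies*
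$$\max_{s=0,1}\|x_N-\operatorname{prox}_{bf_s}x_N\|\ge\tfrac13N^{-3/\log_2\Lambda}.$$

(b) *There is an integer $h$, depending only on $b/a$, with the following property. For arbitrarily large $N$ there are skew-symmetric, hence monotone, matrices $B_1,B_2$, a unit vector $x_0$, and $\lambda_n\in\{a,b\}$ such that the iteration $x_{n+1}=(I+\lambda_nB_2)^{-1}(I+aB_1)^{-1}x_n$ satisfies*
$$\|x_N-x_{N-h}\|\ge1 .$$

In (b), one of the last $h$ steps has length at least $1/h$, however large $N$ is. No uniform rate is therefore possible.

*Proof.* In both parts, $J\ge1$ is arbitrary, $v_0,v_1,\dots$ is the standard basis, and $x_0=v_0$.

(a) On $\mathbb R^{J+2}$, for $0\le\nu\le J$, put
$$n_\nu=\Lambda^{J-\nu},\qquad d_\nu(x)=\langle x,v_\nu-v_{\nu+1}\rangle,\qquad f_s(x)=\sum_{\nu\equiv s\ (\mathrm{mod}\ 2)}\frac{d_\nu(x)^2}{4bn_\nu}.$$
For each $\nu\equiv s$, the mapping $\operatorname{prox}_{\lambda f_s}$ divides $d_\nu$ by $1+\lambda/(bn_\nu)$. It adds half of the amount removed to each of $d_{\nu-1}$ and $d_{\nu+1}$, when these are defined. Initially $d_0=1$ and the other differences vanish, so all differences remain nonnegative.

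For $\nu=0,\dots,J-1$ in turn, perform $n_\nu$ sweeps with parameter $b$ for the parity of $\nu$ and parameter $a$ for the other parity. Write $n=n_\nu$ and $q=(1+1/n)^{-1}$, and let $D$ be the value of $d_\nu$ at the start of this phase. The $l$th sweep adds at least $q^lD/(2n)$ to $d_{\nu+1}$. During the rest of the phase, this amount is damped at most $n-l+1$ times, each time by the factor $(1+a\Lambda/(bn))^{-1}\ge q$. The phase therefore ends with
$$d_{\nu+1}\ge q^{n+1}D/2\ge D/8 .$$
For $N=\Lambda+\dots+\Lambda^J$ we obtain $d_J(x_N)\ge8^{-J}\ge N^{-3/\log_2\Lambda}$. If $s\equiv J$, then $\operatorname{prox}_{bf_s}$ halves $d_J$, so it moves $x_N$ by at least $d_J(x_N)/(2\sqrt2)$. This proves (a).

(b) Put $\kappa=2b/(b-a)$ and $h=\lceil620\kappa^2\rceil$. For $0\le\nu<J$, put $n_\nu=h2^{J-1-\nu}$ and $\theta_\nu=\pi/(2n_\nu)$. Let $W_\nu$ be the matrix on $\mathbb R^{J+1}$ that sends $v_\nu$ to $v_{\nu+1}$, sends $v_{\nu+1}$ to $-v_\nu$, and annihilates the other basis vectors. Define
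$$G_s=\sum_{\nu\equiv s}\theta_\nu W_\nu,\qquad B_1=\frac{aG_1-bG_0}{a(b-a)},\qquad B_2=\frac{G_0-G_1}{b-a}.$$
Then $aB_1+aB_2=-G_0$ and $aB_1+bB_2=-G_1$. In phase $\nu$, perform $n_\nu$ iterations with $\lambda=a$ if $\nu$ is even and $\lambda=b$ if $\nu$ is odd.

Write $P=aB_1$ and $Q=\lambda B_2$, and let $\hat P=(I+P)^{-1}$ and $\hat Q=(I+Q)^{-1}$. These resolvents are nonexpansive, and
$$\hat Q\hat P=I-P-Q+\hat QQ^2+\hat QQP+\hat Q\hat PP^2 .$$
Both $P$ and $Q$ map $\operatorname{span}\{v_i:i\le l\}$ into $\operatorname{span}\{v_i:i\le l+1\}$ with norm at most $\kappa2^l\theta_0$. For a unit vector $x\in\operatorname{span}\{v_\nu,v_{\nu+1}\}$, each of the last three terms applied to $x$ thus has norm at most $8\kappa^2\theta_\nu^2$. Also $-(P+Q)x=\theta_\nu W_\nu x$. Consequently,
$$\|\hat Q\hat Px-e^{\theta_\nu W_\nu}x\|\le24\kappa^2\theta_\nu^2+\tfrac12\theta_\nu^2\le25\kappa^2\theta_\nu^2 .$$
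The exact rotations carry $v_\nu$ to $v_{\nu+1}$ during phase $\nu$. By nonexpansivity, the actual orbit stays within
$$\sum_\nu25\kappa^2n_\nu\theta_\nu^2\le124\kappa^2/h\le\tfrac15$$
of this ideal orbit. For $N=h(2^J-1)$ we conclude that $\|x_N-x_{N-h}\|\ge\|v_J-v_{J-1}\|-\frac25>1$. ∎

We next return to hybrid steepest descent. The objective below need not be smooth or strongly convex.

**Theorem 9.** *Let $f_1,\dots,f_m$ be as in Theorem 6. Let $g:H\to\mathbb R$ be convex and Lipschitz on bounded sets, and suppose that it attains its minimum $g^*$ over $\Omega$. Let $y_n$ be the endpoint of an arbitrary sweep starting at $x_n$, with energy $E_n$, and let*
$$x_{n+1}=y_n-\rho_n(u_n+\zeta_n),\qquad u_n\in\partial g(y_n).$$
*Assume that*

(i) *$\rho_n>0$, $\rho_n\to0$, and $1/\rho_{n+1}-1/\rho_n\to0$;*

(ii) *$\|\zeta_n\|\to0$;*

(iii) *$\{x_n\}$ is bounded.*

*Then $E_n=O(\rho_n^{2\gamma})$, $g(x_n)\to g^*$, and every weak cluster point of $\{x_n\}$ minimizes $g$ over $\Omega$.*

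Condition (i) holds for $\rho_n=(n+1)^{-\alpha}$ with $0<\alpha<1$. Condition (iii) holds if every sweep ends with a projection onto a bounded constraint set. The term $\rho_n\zeta_n$ can represent a third-level step of weight $o(\rho_n)$. This differs from [10], where the third-level weight is at least $\rho_n$. We make no assertion about selection by the third level.

*Proof.* Fix a minimizer $p$ of $g$ over $\Omega$, and put $R=\sup_n\|x_n-p\|$. By Lemma 4(ii), the points $y_n$ also lie in the closed ball $B$ with center $p$ and radius $R$. Hence $\{u_n\}$ is bounded. Let $\ell$ be a Lipschitz constant of $g$ on $B$.

For fixed $T\ge1$, we apply Lemma 5 to the window $x_{n-N},\dots,x_n$, where $N=\lceil T/\rho_n\rceil$. Condition (i) gives $N=o(n)$ and $|1/\rho_i-1/\rho_n|=o(N)$ uniformly for $i$ in the window. So $\rho_i/\rho_n\to1$ uniformly on the window.

*Step 1. Weak cluster points belong to $\Omega$.*

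Since $\|x_{s+1}-y_s\|=O(\rho_s)$, Lemma 4 shows that (6) holds on the window with $e_s^2=E_s$ and $\eta=O(\rho_n)$. Lemma 5 with $T=h=1$ gives $E_{n-1}=O(\rho_n^{2\gamma})$, which is the first assertion.

By Lemma 4(i) and (3), we have $\|x_n-y_n\|\to0$. Moreover, for each $k$ there are points $w_n$ with $\|x_n-w_n\|\to0$ and $f_k(w_n)\to0$. Weak lower semicontinuity shows that every weak cluster point lies in $\Omega$, and then that $\liminf_ng(x_n)\ge g^*$.

*Step 2. We show that $\limsup_ng(x_n)\le g^*$.*

Put $d_s=\max\{g(x_s)-g^*,0\}$. By Step 1, $g(y_s)-g^*=d_s+o(1)$. The subgradient inequality and (ii) give, uniformly for $v\in B$,
$$\|x_{s+1}-v\|^2\le\|y_s-v\|^2+2\rho_s\big(g(v)-g^*-d_s\big)+o(\rho_s).$$
Take $v=p$ and $v=x_i$, and use Lemma 4. For $i,s$ in the window, $\rho_sd_i=\rho_id_i+o(\rho_n)$. Since $K\ge1$, the inequalities (6) hold on the window with
$$e_s^2=E_s+2\rho_sd_s,\qquad \eta=o(\rho_n).$$

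Apply Lemma 5 with $h=\lceil1/\rho_n\rceil$. Then $\Delta\le T^{-\gamma}R+o(1)$ and $\sum_{s=n-h}^{n-1}\rho_s\to1$. Some $s\in[n-h,n-1]$ therefore satisfies $d_s\le\Delta^2+o(1)$, and $\|x_n-x_s\|\le3\Delta$. It follows that
$$\limsup_{n\to\infty}\big(g(x_n)-g^*\big)\le T^{-2\gamma}R^2+3\ell\,T^{-\gamma}R .$$
Letting $T\to\infty$ gives $g(x_n)\to g^*$. The last assertion follows from Step 1 and weak lower semicontinuity of $g$. ∎

Taking indicator functions and $a=b=\varepsilon=1$ in Theorem 6 gives the result for projections.

**Corollary 10.** *Let $C_1,\dots,C_m$ be closed convex subsets of $H$ with nonempty intersection $\Omega$.*

(a) *If $z_{n+1}=P_{C_{k(n)}}z_n$ and every index occurs in any $\tau$ consecutive steps, then*
$$\max_kd(z_n,C_k)\le\sqrt2\,(\tau/n)^{1/(11\tau)}\,d(z_0,\Omega),\qquad n\ge1 .$$

(b) *Let $\mathcal W(m,N)$ be the supremum of $\max_kd(x_N,C_k)$ over all Hilbert spaces, all such sets, all $x_0$ with $d(x_0,\Omega)\le1$, and all choices of one permutation per sweep. For $m\ge2$ and $N\ge1$,*
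$$\tfrac14N^{-128/m}\le\mathcal W(m,N)\le\sqrt2\,(N+1)^{-1/(11m)}.$$
*For $0<\delta<\frac14$, the least $N\geq 1$ with $\mathcal W(m,N)\le\delta$ therefore lies between $(4\delta)^{-m/128}$ and $(\sqrt2/\delta)^{11m}$.*

*Proof.* For (a), group the last $\tau\lfloor n/\tau\rfloor$ steps into sweeps. The earlier steps do not increase the distance to $\Omega$, so (8) applies. Assertion (b) combines (8) and (9). ∎

For comparison, Lemma 4 shows that the best of the first $N$ iterates in (b) is within $\sqrt{m/N}$ of every set. The exponential cost belongs to the last iterate only.

Theorem 6 also covers forward–backward steps. These include the gradient-projection step $P_C(I-\lambda\nabla\varphi)$, as well as the equilibrium and inclusion steps of [10] when their data come from convex functions.

**Corollary 11.** *For $k=1,\dots,m$, let $\psi_k$ be proper, lower semicontinuous, and convex, and let $\varphi_k:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient. Suppose that $\Omega=\bigcap_k\operatorname{argmin}(\psi_k+\varphi_k)\ne\emptyset$, and put*
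$$F_{k,\lambda}=\operatorname{prox}_{\lambda\psi_k}(I-\lambda\nabla\varphi_k).$$
*Obtain $x_{n+1}$ from $x_n$ by applying one such step for each $k$, in any order and with any step sizes in $[a,b]\subset(0,2/L)$. Let $\varepsilon=\min\{aL,2-bL\}$, and define $\gamma$ by (2) with $\tau=2m$. Then, for all $k$, all $\lambda\in[a,b]$, and all $N\ge0$,*
$$\|x_N-F_{k,\lambda}x_N\|\le2\varepsilon^{-1/2}(N+1)^{-\gamma}\,d(x_0,\Omega).$$

*Proof.* Fix $p\in\Omega$ and put $q_k=\nabla\varphi_k(p)$. Replace $\varphi_k$ by $\varphi_k-\langle q_k,\cdot\rangle$ and $\psi_k$ by $\psi_k+\langle q_k,\cdot\rangle$. This leaves $F_{k,\lambda}$ unchanged. The point $p$ minimizes all $2m$ new functions, so their set of common minimizers is $\Omega$.

By Lemma 2, each gradient step is a relaxation of a mapping $\operatorname{prox}_f=\operatorname{prox}_{a(f/a)}$, with $\beta=\lambda L\in[\varepsilon,2-\varepsilon]$. Each iteration is therefore a sweep of length $2m$. Let the sweep following $x_N$ begin with the two steps of $F_{k,\lambda}$. The Cauchy–Schwarz inequality gives
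$$\|x_N-F_{k,\lambda}x_N\|^2\le\Big(\frac\beta{2-\beta}+1\Big)E_N\le\frac2\varepsilon E_N .$$
Theorem 6(b), with $N+1$ in place of $N$ and $h=1$, completes the proof. ∎

**Remark 12.** Corollary 10 determines the worst-case exponent only up to an absolute factor. Its exact value remains open, in particular for $m=3$. For two functions, Theorems 6 and 8(a) also leave a gap in the dependence on $b/a$.
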